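# Robbins Monro Algorithms without Growth Conditions and without Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract**

I show that a Robbins Monro algorithm needs no growth condition when its samples are monotone maps, for instance gradients of convex losses. It is enough to shorten the steps that are too long. Almost sure convergence and the central limit theorem then require second moments only near the root, and a strong law requires only a first moment at the root itself. I also determine how many samples are needed to locate the root under arbitrary growth. The answer is exact up to a universal constant, except in very low dimension. Finally, for general samples, I prove that every algorithm that converges without growth conditions has to restart.

**Key words:** stochastic approximation, central limit theorem, truncation, monotone maps, minimax complexity.

## 1 Introduction

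The limit law of a Robbins Monro algorithm depends only on the problem near its root. Its convergence, however, is usually proved under a global assumption of linear growth. [Chen and Zhu, 1986] removed this assumption by sending the iterate back to a fixed point whenever it leaves an expanding compact set (see also [Lelong, 2008] and [Lelong, 2013]). Such restarts throw away the progress already made. [Lelong, 2005] states a central limit theorem for a variant that merely rejects the offending step. [Andrieu and Vihola, 2014] avoid restarts at the price of quantitative growth bounds.

More is known for convex problems. Without noise, normalised steps handle any growth [Alber et al., 1998]. [Andradóttir, 1996] rescales each observation by a second, independent one. Stochastic proximal methods converge under arbitrary growth when second moments are locally bounded everywhere ([Asi and Duchi, 2019], see also [Bianchi, 2016]), but each step requires solving an auxiliary problem. The closest work is [Mai and Johansson, 2021], on clipped gradients. For arbitrary growth they need growing batches and a globally bounded variance. With one sample per step they need polynomial growth and globally bounded central moments. Their finite sample bounds deteriorate with the growth. In contrast, the central limit theorem for convex M-estimators asks for second moments only near the root [Niemiro, 1992].

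I prove that the clipped algorithm, with one sample per step, needs no more than this (theorems 1 and 2). For convergence alone it needs much less (theorem 3). Theorem 4 is the quantitative counterpart. Suppose that the root is within distance $R$, and that a bound $\sigma$ on the samples and a slope $\mu$ are known only on a ball of radius $\delta$ around it. In dimension $d\ge\log(R/\delta)$, the optimal number of samples for precision $\varepsilon$ is of order

$$\frac{\sigma^2}{\mu^2}\left(\frac1{\varepsilon^2}+\frac d{\delta^2}\log\Big(1+\frac{R^2}{d\delta^2}\Big)\right),$$

however fast the samples grow outside the ball.

These results use the monotonicity of each sample, and monotonicity of the mean cannot replace it. Theorem 5 shows that for general samples restarts are unavoidable. In particular, the variant of [Lelong, 2005] can diverge under the hypotheses stated there.

## 2 Robbins Monro algorithms with shortened steps

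### 2.1 Presentation

Let $Z$ be a random variable in $\mathbb R^m$ and let $U:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ be measurable. We write $u(\theta)=\mathbb E\,U(\theta,Z)$ wherever this expectation exists. A map $F$ is *monotone* if $\langle F(\theta)-F(\theta'),\theta-\theta'\rangle\ge0$ for all $\theta,\theta'$. Any selection of subgradients of a finite convex function is monotone.

Let $\Pi$ be the projection on a closed convex set $H$, which may be $\mathbb R^d$. Put $[v]_\ell=v\min(1,\ell/\|v\|)$. Given $\theta_0\in H$ and positive sequences $(\gamma_n)$ and $(\ell_n)$, we define

$$\theta_{n+1}=\Pi\big(\theta_n-[\gamma_{n+1}U(\theta_n,Z_{n+1})]_{\ell_{n+1}}\big).\tag{1}$$

Except in section 2.3, the $Z_n$ are independent copies of $Z$, and $\mathbb E_n$ is the conditional expectation given the first $n$ steps.

**Theorem 1.** *Suppose the following.*

**(H1.1)** *For every $z$, the map $U(\cdot,z)$ is monotone on $\mathbb R^d$.*

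**(H1.2)** *There are $\theta^*\in H$, $\delta>0$ and a measurable function $M$ such that $\|U(\theta,z)\|\le M(z)$ for $\|\theta-\theta^*\|\le\delta$, and $\mathbb E\,M(Z)^2<\infty$.*

**(H1.3)** *$\langle u(\theta),\theta-\theta^*\rangle>0$ for all $\theta\in H$ with $0<\|\theta-\theta^*\|\le\delta$.*

**(H1.4)** *$\sum\gamma_n=\infty$, $\sum\gamma_n^2/\ell_n<\infty$, and $\ell_n\le\delta$ for large $n$.*

*Then $\theta_n\to\theta^*$ almost surely. If moreover $\inf_n\ell_n/(\sqrt n\,\gamma_n)>0$, then almost surely only finitely many steps are shortened.*

**Remark 1.** By proposition 2, (H1.2) holds for some $\delta$ as soon as $\mathbb E\|U(\theta,Z)\|^2<\infty$ for each $\theta$ near $\theta^*$. Elsewhere, $u$ need not even exist. For $\gamma_n=\gamma/n^\alpha$ with $1/2<\alpha\le1$, the choice $\ell_n=1/\log(n+1)$ always works. If second moments are finite at every point, then $\delta$ is arbitrary and any constant $\ell_n$ works.

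This covers the adaptive importance sampling problem of [Arouna, 2004], a standard application of Chen's algorithm. There $U(\cdot,z)$ is the gradient of the convex function $f(z)^2e^{-\langle\theta,z\rangle+\|\theta\|^2/2}$.

Shortening a step creates a bias that depends on the unknown growth of $U$. The next lemma shows that this bias is harmless, because a very large sample must point in a useful direction. Inequality (3) is the classical one behind the local boundedness of monotone maps (see [Rockafellar, 1969]).

**Lemma 1.** *Let $F$ be monotone, with $\|F\|\le M$ on the closed ball $B(\theta^*,\delta)$. Write $\theta=\theta^*+re$ with $r\ge0$ and $\|e\|=1$, and put $a=\langle F(\theta^*+\min(r,\delta)e),e\rangle$. Then $|a|\le M$ and*

$$\langle F(\theta),\theta-\theta^*\rangle\ge ra,\tag{2}$$

$$\langle F(\theta),\theta-\theta^*\rangle\ge\delta\|F(\theta)\|-M(r+\delta).\tag{3}$$

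*For $\gamma>0$ and $0<\ell\le\delta$,*

$$\big\|\theta-[\gamma F(\theta)]_\ell-\theta^*\big\|^2\le r^2-2\gamma ra+\frac{4\gamma^2M^2(2r+\delta)^2}{\delta\ell}.\tag{4}$$

*Finally, for unit vectors $e,e'$ and $0<2t\le\delta$,*

$$\langle F(\theta^*+2te'),e'\rangle\ge\langle F(\theta^*+te),e\rangle-3M\|e-e'\|.\tag{5}$$

*Proof.* Inequality (2) is monotonicity along a ray. For (3) we may assume $F(\theta)\ne0$. With $y=\theta^*+\delta F(\theta)/\|F(\theta)\|$,

$$\langle F(\theta),\theta-\theta^*\rangle-\delta\|F(\theta)\|=\langle F(\theta),\theta-y\rangle\ge\langle F(y),\theta-y\rangle\ge-M(r+\delta).$$

For (4), write $v=[\gamma F(\theta)]_\ell=w\gamma F(\theta)$ with $0<w\le1$, and put $b=\gamma M(2r+\delta)$. We have to bound

$$E=\|v\|^2-2\langle v,\theta-\theta^*\rangle+2\gamma ra.$$

Since $\|v\|\le\delta$, (3) gives $E\le2b-\delta\|v\|$. If $w<1$, then $\|v\|=\ell$ and $E\le2b-\delta\ell\le b^2/(\delta\ell)$. If $w=1$, then (2) also gives $E\le\|v\|^2$. In that case either $\|v\|\ge2b/\delta$ and $E\le0$, or $E\le4b^2/\delta^2\le 4b^2/(\delta\ell)$.

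Inequality (5) follows by expanding $\langle F(\theta^*+2te')-F(\theta^*+te),2e'-e\rangle\ge0$. □

*Proof of theorem 1.* Write $\theta_n=\theta^*+r_ne_n$ and $\bar a_n=\langle u(\theta^*+\min(r_n,\delta)e_n),e_n\rangle$. By (H1.3) and the convexity of $H$, $r_n\bar a_n\ge0$. The projection does not increase the distance to $\theta^*$, so (4) gives, for large $n$,

$$\mathbb E_nr_{n+1}^2\le r_n^2-2\gamma_{n+1}r_n\bar a_n+\frac{4\gamma_{n+1}^2\,\mathbb EM(Z)^2}{\delta\ell_{n+1}}(2r_n+\delta)^2.\tag{6}$$

The last term is at most $1+r_n^2$ times a summable sequence. By the lemma of [Robbins and Siegmund, 1971], almost surely $r_n$ converges and $\sum\gamma_{n+1}r_n\bar a_n<\infty$.

Fix $0<2t\le\delta$, and let $S$ be the compact set of unit vectors $e$ with $\theta^*+2te\in H$. Taking expectations in (5) and using (H1.3), we see that $e'\mapsto\langle u(\theta^*+2te'),e'\rangle$ has a positive lower bound near each point of $S$, hence on $S$. By monotonicity along rays, $\bar a_n$ has the same lower bound whenever $r_n\ge2t$. Since $\sum\gamma_n=\infty$, we get $\lim r_n\le2t$. Thus $r_n\to0$.

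Once $r_{n-1}\le\delta$, step $n$ can be shortened only if $M(Z_n)>\ell_n/\gamma_n$. For every $c>0$ we have $\sum_n\mathbb P(M(Z)>c\sqrt n)<\infty$, and the Borel–Cantelli lemma gives the last claim. □

One might expect shorter steps to be safer. This is false. For $\gamma_n=n^{-\alpha}$ and $\ell_n=n^{-\beta}$, (H1.4) requires $\beta<2\alpha-1$, and this exponent is sharp.

**Proposition 1.** *Let $0<\alpha<1$, $0\le\beta\le\alpha$ and $\beta>2\alpha-1$. There are a problem on $H=\mathbb R^2$, satisfying (H1.1)–(H1.3) for every $\delta$, and a starting point for which $\|\theta_n\|\to\infty$ with positive probability.*

*Proof.* Write $\theta=(x,y)$, and let $Z$ be uniform on $\{0,1\}$. Let $U(\cdot,z)$ be a subgradient of $f_z$, where $f_0=-x$ and

$$f_1=2\|\theta\|+\sum_{k\ge1}2^kk^{-3}\big(|y|-k+k2^{-k}x\big)_+.$$

The sum is locally finite. We take the derivative of $|y|$ at $0$ to be $1$. The mean of the two functions is convex, vanishes at $0$ and is at least $\|\theta\|/2$. Hence (H1.1)–(H1.3) hold with $\theta^*=0$.

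The first component of $U(\theta,1)$ has modulus at most $4$. For $x\ge4$, the second has modulus at least $x/(2\log_2^3x)$. So a step with $Z_{n+1}=1$ decreases $x$ by at most $8\ell_{n+1}\log_2^3x/x$. A step with $Z_{n+1}=0$ increases it by $\gamma_{n+1}$.

Let $t_n=\sum_{k\le n}\gamma_k$, which is of order $n^{1-\alpha}$. Since $\alpha-\beta<1-\alpha$, for large $x_0$ the decrease is at most $\gamma_{n+1}/2$ whenever $x_n\ge x_0/2+t_n/8$. In that case $x_{n+1}-x_n\ge\gamma_{n+1}\chi_{n+1}$, where $\chi_n=1-3Z_n/2$ has mean $1/4$.

By the strong law for weighted sums, $\inf_n\sum_{k\le n}\gamma_k(\chi_k-1/8)$ is almost surely finite. For large $x_0$, it exceeds $-x_0/2$ with positive probability. On this event, induction gives $x_n\ge x_0/2+t_n/8$ for all $n$. □

### 2.2 A central limit theorem under local hypotheses

Let $\gamma_n=\gamma/n^\alpha$ with $1/2<\alpha\le1$, and put $\Delta_n=(\theta_n-\theta^*)/\sqrt{\gamma_n}$.

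**Theorem 2.** *Suppose (H1.1)–(H1.4) and the following.*

**(H2.1)** *$\theta^*$ is interior to $H$, and $\inf_n\ell_n/(\sqrt n\,\gamma_n)>0$.*

**(H2.2)** *$u(\theta^*)=0$ and $u$ is differentiable at $\theta^*$, with derivative $A$.*

**(H2.3)** *The eigenvalues of $Q=A-\mathbf 1_{\alpha=1}I/(2\gamma)$ have positive real parts.*

*Let $\Sigma$ be the covariance of $U(\theta^*,Z)$. Then*

$$\Delta_n\xrightarrow{\mathcal L}\mathcal N(0,V),\qquad V=\int_0^\infty e^{-Qt}\,\Sigma\,e^{-Q't}\,dt.$$

*If moreover $\alpha<1$ and $u(\theta)=A(\theta-\theta^*)+O(\|\theta-\theta^*\|^2)$, then*

$$\frac1{\sqrt n}\sum_{k=1}^n(\theta_k-\theta^*)\xrightarrow{\mathcal L}\mathcal N\big(0,A^{-1}\Sigma (A^{-1})'\big).$$

The second covariance is the efficient one of [Polyak and Juditsky, 1992]. Given theorem 1, the proof follows classical lines. Monotonicity supplies the continuity of the noise, which usually has to be assumed.

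*Proof.* Let $e$ be a coordinate vector or its opposite. The variable $\langle U(\theta^*+te,Z)-U(\theta^*,Z),e\rangle$ is nonnegative and nondecreasing in $t>0$. Its mean tends to $0$ as $t\downarrow0$, so it tends to $0$ almost surely. Monotonicity and local boundedness give

$$\limsup_{y\to\theta^*}\langle U(y,Z),e\rangle\le\langle U(\theta^*+te,Z),e\rangle.$$

Hence $U(\cdot,Z)$ is continuous at $\theta^*$ almost surely, and in $L^2$ by domination.

Put $\xi_n=U(\theta^*,Z_n)$ and $\epsilon_{n+1}=(U(\theta_n,Z_{n+1})-u(\theta_n))\mathbf 1_{r_n\le\delta}$. Both sequences are martingale differences, and $\mathbb E\|\epsilon_n-\xi_n\|^2\to0$ by dominated convergence. By theorem 1, there is eventually neither shortening nor projection. So, almost surely, for large $n$,

$$\Delta_{n+1}=(I-\gamma_{n+1}Q_n)\Delta_n-\sqrt{\gamma_{n+1}}\,\epsilon_{n+1},\qquad Q_n\to Q.$$

By (H2.3), there are a Euclidean norm $|\cdot|$, a number $\lambda>0$ and an integer $n_0$ such that $|I-\gamma_nQ|\le1-2\lambda\gamma_n$ for $n\ge n_0$. Starting from $0$ at time $n_0$, define

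$$Y_{n+1}=(I-\gamma_{n+1}Q)Y_n-\sqrt{\gamma_{n+1}}\,\epsilon_{n+1},\qquad S_{n+1}=(1-\lambda\gamma_{n+1})S_n+\gamma_{n+1}|Y_n|.$$

Both sequences are bounded in $L^2$.

Replacing $\epsilon$ by $\xi$ changes $Y_n$ by a term that tends to $0$ in $L^2$. After this replacement, $Y_n$ is a weighted sum of the $\xi_k$ whose largest weight tends to $0$. Since $QV+VQ'=\Sigma$, its covariance $V_n$ satisfies

$$V_{n+1}-V=(I-\gamma_{n+1}Q)(V_n-V)(I-\gamma_{n+1}Q)'+O(\gamma_{n+1}^2).$$

Thus $V_n\to V$, and Lindeberg's theorem gives $Y_n\to\mathcal N(0,V)$ in law.

Let $W_n=\Delta_n-Y_n$ and $0<\eta\le\lambda$. As soon as $|Q_n-Q|\le\eta$,

$$|W_{n+1}|\le(1-\lambda\gamma_{n+1})|W_n|+\eta\gamma_{n+1}|Y_n|.$$

Hence $|W_n|\le\eta S_n+o(1)$ almost surely. As $\eta$ is arbitrary, $W_n\to0$ in probability. This proves the first claim.

For the second, put $x_k=\theta_k-\theta^*$. For large $k$,

$$Ax_k=\frac{x_k-x_{k+1}}{\gamma_{k+1}}-\epsilon_{k+1}+O(\|x_k\|^2).$$

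We have just seen that $\|x_k\|=O\big(\sqrt{\gamma_k}\,(1+|Y_k|+S_k)\big)$ almost surely. Summed up to $n$, the last terms therefore contribute $O_{\mathbb P}(n^{1-\alpha})$. By Abel summation, the first terms contribute $O_{\mathbb P}(n^{\alpha/2})$. So $A\sum_{k\le n}x_k=-\sum_{k\le n}\xi_k+o_{\mathbb P}(\sqrt n)$. □

### 2.3 A strong law with one moment at one point

When $U(\theta,z)=\theta-z$, the hypotheses below are exactly those of Birkhoff's ergodic theorem.

**Theorem 3.** *Let $(Z_n)$ be stationary and ergodic, with the marginal law of $Z$. Let $\gamma_n=\gamma/n$ and $\ell_n=\sqrt{\gamma_n}$. Suppose (H1.1) and, for some $\theta^*\in H$,*

**(H3.1)** *$\mathbb E\|U(\theta^*,Z)\|<\infty$;*

**(H3.2)** *$\mathbb E\langle U(\theta,Z),\theta-\theta^*\rangle\in(0,\infty]$ for all $\theta\in H\setminus\{\theta^*\}$.*

*Then $\theta_n\to\theta^*$ almost surely.*

The expectation in (H3.2) is well defined, by monotonicity and (H3.1).

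*Proof.* Fix $\delta>0$. Proposition 2 gives a finite measurable bound $M(z)$ for $\|U(\cdot,z)\|$ on $B(\theta^*,\delta)$. It need not be integrable. Put $g(z)=\|U(\theta^*,z)\|+1/\delta$.

Monotonicity gives $r_{n+1}^2\le r_n^2+2\gamma_{n+1}r_n\|U(\theta^*,Z_{n+1})\|+\ell_{n+1}^2$. We use $\sqrt{r^2+x}\le r+x/(2r)$ here and in (4). When $r_n\ge\delta$ and $n$ is large, we obtain

$$r_{n+1}\le r_n+\gamma_{n+1}g(Z_{n+1}),\tag{7}$$

$$r_{n+1}\le r_n-\gamma_{n+1}\langle U(\theta^*+\delta e_n,Z_{n+1}),e_n\rangle+18\gamma_{n+1}^{3/2}M(Z_{n+1})^2r_n/\delta.\tag{8}$$

The steps tend to $0$, so (7) and the ergodic theorem give $r_n=O(\log n)$. In particular, $\sqrt{\gamma_n}\,r_n\to0$.

Let $S$ be the compact set of unit vectors $e$ with $\theta^*+\delta e\in H$. If $S$ is empty, then $r_n<\delta$ for all $n$. Otherwise, for $e\in S$ and $L>0$, consider the integrable function

$$b_{e,L}(z)=\langle U(\theta^*+\delta e/2,z),e\rangle\mathbf 1_{M(z)\le L}-g(z)\mathbf 1_{M(z)>L}.$$

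By (H3.1) and (H3.2), its mean $m_e$ is positive for some $L=L_e$. Cover $S$ by finitely many of the open sets $O_e=\{e':3L_e\|e-e'\|<m_e/4\}$, which we index by $j$. The corresponding functions $c_j=b_{e,L_e}-m_e/2$ have positive means.

We use (8) and (5) when $M\le L_e$, and (7) otherwise. Almost surely, for large $n$,

$$r_n\ge\delta\ \text{ and }\ e_n\in O_j\quad\Longrightarrow\quad r_{n+1}\le r_n-\gamma_{n+1}c_j(Z_{n+1}).\tag{9}$$

By the ergodic theorem in $L^1$, we can fix $p$ so that the stationary ergodic sequence

$$X_n=\min_j\frac1p\sum_{i=1}^pc_j(Z_{n+i})$$

has a positive mean. Let $\rho_n=(r_n+\dots+r_{n+p-1})/p$, so that $\rho_n-r_n\to0$. Suppose that $n$ is large and $\rho_n\ge3\delta$. Then $r_n,\dots,r_{n+p-1}$ exceed $\delta$. By Lebesgue's covering lemma, $e_n,\dots,e_{n+p-1}$ lie in a common $O_j$. Summing (9) gives

$$\rho_{n+1}\le\rho_n-\gamma_nX_n+O(n^{-2})\sum_j\sum_{i=1}^p|c_j(Z_{n+i})|.$$

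The last term is almost surely summable. By the ergodic theorem and Abel summation,

$$\sum_k\gamma_kX_k=+\infty\qquad\text{and}\qquad\liminf_{m\to\infty}\ \inf_{n\ge m}\sum_{k=m}^n\gamma_kX_k\ge0.$$

The first relation forces $\rho_n$ below $3\delta$ infinitely often. The second shows that the heights of its excursions above $3\delta$ tend to $0$. Thus $\limsup r_n\le3\delta$, and $\delta$ is arbitrary. □

## 3 The number of samples needed under arbitrary growth

### 3.1 Presentation

A *procedure* chooses $\theta_n$ as a measurable function of the answers $U(\theta_0,Z_1),\dots,U(\theta_{n-1},Z_n)$ and of an independent random seed.

Consider all the problems on $\mathbb R^d$ that satisfy (H1.1) and (H1.2), together with

$$\|\theta^*\|\le R,\qquad\mathbb EM(Z)^2\le\sigma^2,\qquad\langle u(\theta),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|^2\ \text{ on }B(\theta^*,\delta).$$

Let $N(\varepsilon)$ be the least $n$ for which some procedure achieves $\mathbb P(\|\theta_n-\theta^*\|\le\varepsilon)\ge3/4$ on all these problems. The procedure may depend on $R,\delta,\sigma,\mu$ and $\varepsilon$. Put

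$$\kappa=\frac\sigma{\mu\delta},\qquad\Lambda=d\log\Big(1+\frac{R^2}{d\delta^2}\Big).$$

**Theorem 4.** *There are universal constants $c,C>0$ such that, for all $d\ge1$, $R\ge6\delta$, $\kappa\ge8$ and $0<\varepsilon\le\delta$,*

$$c\,\kappa^2\Big(\Lambda+\frac{\delta^2}{\varepsilon^2}\Big)\le N(\varepsilon)\le C\kappa^2\Big(\Lambda+\frac{\delta^2}{\varepsilon^2}+\log^2\frac R\delta\Big).$$

*The two bounds have the same order when $d\ge\log(R/\delta)$. When $R\le40\delta\sqrt d$, algorithm (1) attains this order with suitable steps. The lower bound already holds for subgradients of convex functions.*

The second sentence follows from the bounds, because $\Lambda$ increases with $d$ and is at least $\log^2(R/\delta)$ when $d=\log(R/\delta)$.

By rescaling $\theta$ and $U$, we assume throughout the proof that $\delta=\sigma=1$, so that $\mu=1/\kappa$. The letter $C$ denotes universal constants.

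### 3.2 Proof of the upper bound

#### 3.2.1 The case $R\le40\sqrt d$

We prove a statement valid for every $R\ge1$. From any point within distance $R$ of $\theta^*$, algorithm (1) reaches precision $\varepsilon$ with probability at least $9/10$ using $C\kappa^2(R^2+\varepsilon^{-2})$ samples. This suffices, since $R^2\le C\Lambda$ in the present case.

Take $H=B(\theta_0,R)$, $\ell_n=1$ and $L=520$. We first use the constant step $\gamma=\mu/(LR)$. Since $r_n\le2R$, we have $r_n^2\le2Rr_n\min(r_n,1)$, and (6) gives

$$\mathbb E_nr_{n+1}^2\le r_n^2-\gamma\mu r_n\min(r_n,1)+8\gamma^2.$$

By concavity of the square root,

$$\mathbb E_n\sqrt{1+r_{n+1}^2}\le\sqrt{1+r_n^2}-\frac{\gamma\mu}3\min(r_n^2,1)+4\gamma^2.$$

Let $\nu$ be an independent uniform index in $\{0,\dots,n_1-1\}$, with $n_1=\lceil L^2R^2/\mu^2\rceil$. Summing the last inequality gives

$$\mathbb E\min(r_\nu^2,1)\le\frac{3R}{\gamma\mu n_1}+\frac{12\gamma}\mu\le\frac{15}L.$$

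After time $\nu$ we use $\gamma_{\nu+k}=1/(\mu(k+k_0))$, with $k_0=\lceil L/\mu^2\rceil$. If $r_{\nu+k-1}\le1$, then by (6) the conditional mean of $r_{\nu+k}^2$ is at most

$$\Big(1-\frac2{k+k_0}\Big)r_{\nu+k-1}^2+\frac{36}{\mu^2(k+k_0)^2}.$$

Let $T$ be the first $k\ge0$ with $r_{\nu+k}>1$. Optional stopping gives $\mathbb P(T<\infty)\le15/L+36/(\mu^2k_0)\le51/L$. Induction on $k$ gives $\mathbb E(r_{\nu+k}^2\mathbf 1_{T>k})\le k_0/(k+k_0)$. For $k\ge Lk_0/\varepsilon^2$, we obtain $\mathbb P(r_{\nu+k}>\varepsilon)\le52/L=1/10$.

#### 3.2.2 The case $R>40\sqrt d$

We first bring the radius down to $40\sqrt d$ with a stochastic version of the centre of gravity method (see [Nemirovski and Yudin, 1983]). Replacing hard cuts by log-concave reweighting is an idea used in [Paes Leme et al., 2022] for corrupted observations.

Let $h(s)=s^2$ for $|s|\le1$ and $h(s)=2|s|-1$ otherwise. Put

$$\varphi(s)=2s-h(s).$$

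This function is concave and nondecreasing, equals $1$ on $[1,\infty)$, and has a $2$-Lipschitz derivative. Let $c_0=1/3000$.

*A deterministic inequality.* In the setting of lemma 1, let $\eta>0$ and put

$$v=[\eta F(\theta)]_{1/16}=w\eta F(\theta),\qquad s=\langle v,\theta-\theta^*\rangle,\qquad b=\eta M(2r+1).$$

We claim that

$$\varphi(s)-4\|v\|^2\ge2\eta ra-129\min(b,b^2).\tag{10}$$

Note that $|2\eta ra|\le b$ and $4\|v\|^2\le\|v\|/4$.

If $\|v\|\ge4b$, then (3) gives $s\ge\|v\|/2$. Hence $\varphi(s)\ge\|v\|/2$, and the left side of (10) is at least $\|v\|/4\ge b$.

If $\|v\|<4b$, then $4\|v\|^2\le64\min(b,b^2)$. Moreover, (2) gives

$$\varphi(s)\ge\varphi(w\eta ra)\ge2\eta ra-(1-w)b-\min(b,b^2).$$

Finally, $w<1$ forces $b>1/64$, so $(1-w)b\le64\min(b,b^2)$. This proves (10).

*One phase.* Let $\mathcal K$ be a compact convex set of diameter $\rho>40\sqrt d$, and put $\mathcal K^+=\mathcal K+B(0,\sqrt d)$. A phase uses $n$ samples and the parameters

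$$\eta=\frac\mu{C_1\rho},\qquad\tau=n\eta\mu\rho=\frac{n\mu^2}{C_1},\qquad C_1=500\cdot129.$$

Let $\pi_0$ be the uniform law on $\mathcal K^+$. For $0\le t<n$, let $\theta_t$ be the barycentre of $\pi_t$, and set

$$v_t=[\eta U(\theta_t,Z_{t+1})]_{1/16},\qquad\pi_{t+1}(dy)\propto e^{c_0\varphi(\langle v_t,\theta_t-y\rangle)}\pi_t(dy).$$

Define

$$G(y)=\sum_t\varphi(\langle v_t,\theta_t-y\rangle),\qquad q=\sum_t\|v_t\|^2,\qquad D(y)=\frac1n\sum_t\|\theta_t-y\|.$$

The output of the phase is

$$\mathcal K_1=\Big\{y\in\mathcal K:\ G(y)-4q\ge2\tau\Big(\frac{D(y)}\rho-\frac1{10}\Big)\Big\}.$$

It is compact and convex, because $G$ is concave and $D$ is convex.

*The root is kept.* Suppose $\theta^*\in\mathcal K$. Then $r_t\le2\rho$, so $b\le5\eta\rho M(Z_{t+1})$ at step $t$. The right side of (10) has conditional mean at least

$$2\eta\mu(r_t-1)-25\cdot129\,\eta^2\rho^2\ge2\eta\mu r_t-\eta\mu\rho/10.$$

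Its modulus is at most $130b$, so its conditional variance is at most $C\eta^2\rho^2$. The conditional means therefore add up to at least $2\tau D(\theta^*)/\rho-\tau/10$, and the remaining martingale has variance at most $C\tau$. By Chebyshev's inequality,

$$\mathbb P(\theta^*\notin\mathcal K_1)\le C/\tau.\tag{11}$$

*The set shrinks.* We show that, if $\tau\ge Cd$ and $\mathcal K_1$ is nonempty, then whatever the answers,

$$\operatorname{diam}\mathcal K_1\le\rho/2\qquad\text{or}\qquad\operatorname{vol}\mathcal K_1^+\le2^{-d}\operatorname{vol}\mathcal K^+.\tag{12}$$

Each $\pi_t$ is log-concave. Under $\pi_t$, the variable $\langle v_t,\theta_t-y\rangle$ is thus centred and log-concave, by Prékopa's theorem. By proposition 3, each normalising constant is at most $1$. Hence $\int_{\mathcal K^+}e^{c_0G}\le\operatorname{vol}\mathcal K^+$, and the set $\mathcal E=\{y\in\mathcal K^+:G(y)\ge\tau/5\}$ satisfies

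$$\operatorname{vol}\mathcal E\le e^{-c_0\tau/5}\operatorname{vol}\mathcal K^+.$$

If $D\le\rho/4$ on $\mathcal K_1$, the first alternative holds, since $\|y-y'\|\le D(y)+D(y')$. Otherwise, choose $z\in\mathcal K_1$ with $D(z)>\rho/4$, and let

$$\mathcal L=z+(\mathcal K_1-z)/20\subset\mathcal K_1.$$

The function $D$ is $1$-Lipschitz. So on $\mathcal L$ we have $D\ge\rho/5$, and therefore $G-4q\ge\tau/5$.

Fix $y\in\mathcal L$, and let $\zeta$ be uniform on $B(0,\sqrt d)$. Since $\varphi'$ is $2$-Lipschitz,

$$G(y+\zeta)\ge G(y)+\langle\nabla G(y),\zeta\rangle-\sum_t\langle v_t,\zeta\rangle^2.$$

The linear term is nonnegative with probability at least $1/2$. The last sum has mean $qd/(d+2)$, so it exceeds $4q$ with probability at most $1/4$. Thus at least a quarter of $B(y,\sqrt d)$ lies in $\mathcal E$.

Take a maximal family of points of $\mathcal L$ whose mutual distances exceed $2\sqrt d$, and let $P$ be its size. The balls of radius $\sqrt d$ around them are disjoint, so $P\operatorname{vol}B(0,\sqrt d)\le4\operatorname{vol}\mathcal E$. By maximality, $\mathcal L$ is covered by $P$ balls of radius $2\sqrt d$. Hence $\mathcal K_1^+$ is covered by $P$ balls of radius $41\sqrt d$, and

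$$\operatorname{vol}\mathcal K_1^+\le4\cdot41^de^{-c_0\tau/5}\operatorname{vol}\mathcal K^+.$$

This proves (12).

*Iterating.* Start from $\mathcal K=B(0,R)$. Run phases, with fresh samples, until the set is empty or has diameter at most $40\sqrt d$. Neither quantity in (12) ever increases, and $\mathcal K^+$ contains a ball of radius $\sqrt d$ as long as $\mathcal K$ is nonempty. So there are at most

$$J=1+\big\lceil2\log_2(1+R/\sqrt d)\big\rceil$$

phases. Choose $n=\lceil C\kappa^2(d+J)\rceil$ with $C$ large enough. By (11), the final set contains $\theta^*$ with probability at least $9/10$. From any of its points, we finish with section 3.2.1 and the radius $40\sqrt d$.

The probability of success is at least $4/5$. The number of samples is at most $C\kappa^2(dJ+J^2+\varepsilon^{-2})$. Since $dJ\le C\Lambda$ and $J\le C\log R$, the upper bound follows. □

### 3.3 Proof of the lower bound

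*The term $\kappa^2/\varepsilon^2$.* Let $U(\theta,z)=\mu(\theta-z)$, and let $e$ be a unit vector. Let $Z$ take the values $\kappa e/2$ and $-\kappa e/2$, the first with probability $1/2\pm2\varepsilon/\kappa$. Then $\theta^*=\pm2\varepsilon e$, and we may take $M=\mu(3+\kappa/2)\le1$. Reaching precision $\varepsilon$ identifies the sign. By Pinsker's inequality, this requires $c\kappa^2/\varepsilon^2$ samples.

*The term $\kappa^2\Lambda$.* We hide the root behind a string of bits, as in the noiseless lower bounds of [Nemirovski and Yudin, 1983] and [Braun et al., 2017], and we make informative samples rare. Let

$$k=\min(d,\lfloor R^2/36\rfloor),\qquad l=\big\lfloor\log_2\big(R/(3\sqrt k)\big)\big\rfloor\ge1,\qquad m=kl.$$

If $k<d$, then $m\ge R^2/72\ge\Lambda/72$. If $k=d$, then $l\ge c\log(1+R^2/d)$. In both cases $m\ge c\Lambda$.

Draw independent uniform signs $s_1,\dots,s_m$. Starting from the cube $[-3\cdot2^l,3\cdot2^l]^k$, halve the current box $m$ times, cycling through the $k$ coordinates. At stage $j$, keep the half on which

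$$g_j(\theta)=s_j(\theta^{(i_j)}-t_j)\le0.$$

Here $i_j$ is the current coordinate, and the midpoint $t_j$ depends only on $s_1,\dots,s_{j-1}$. The last box is a cube of side $6$. Let $\theta^*$ be its centre, completed by zeros, so that $\|\theta^*\|\le R$. Define the convex function

$$f(\theta)=\max\Big(K_0(\|\theta\|^2-4R^2),\ \max_{1\le j\le m}K_j(g_j(\theta)+1),\ \frac\kappa2\|\theta-\theta^*\|^2\Big).$$

We choose $K_m>8\kappa R^2$ and $K_j>5RK_{j+1}$ for $1\le j<m$. We then choose $K_0$ so large that the first term strictly dominates when $\|\theta\|\ge3R$, for all signs. The function $f$ has two properties.

- Near $B(\theta^*,1)$ it equals its last term, because the others are negative.
- If $g_j(\theta)\ge0$, then near $\theta$ it depends only on $s_1,\dots,s_j$. Indeed, for $\|\theta\|\le3R$ the term of index $j$ is at least $K_j$, and strictly dominates all the later ones.

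Let $Z$ be a Bernoulli variable with parameter $\kappa^{-2}$. Let $U(\theta,Z)$ be $Z$ times the subgradient of $f$ at $\theta$ of least norm. On $B(\theta^*,1)$ we have $u(\theta)=\mu(\theta-\theta^*)$ and $\|U\|\le\kappa Z$. So the problem belongs to our class.

We now give the procedure extra information. It is told $Z$ at each query $\theta$. If $Z=1$, it is also told the unrevealed signs in order, until an index $j$ with $g_j(\theta)\ge0$ appears or no sign is left. The answer is a function of this information, and the unrevealed signs remain independent and uniform. Each new sign ends the disclosure with probability at least $1/2$. So $n$ queries reveal at most $2n/\kappa^2$ signs on average.

If $n\le\kappa^2m/8$, all the signs are revealed with probability at most $1/4$. Otherwise the conditional probability of success is at most $1/2$, since the possible roots are at least $6$ apart. The probability of success is thus at most $5/8<3/4$. This completes the proof of theorem 4. □

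## 4 Chen's projection and the need for restarts

We now drop (H1.1) and take $d=1$. Let $\mathcal C$ be the class of problems in which

- $Z$ is uniform on $[0,1]$ and $U$ is $C^\infty$ on $\mathbb R\times[0,1]$;
- $u$ is nondecreasing and equals $\theta-\theta^*$ near some point $\theta^*$.

The samples are bounded on compact sets. Chen's algorithm, which returns to a fixed point at each truncation, therefore converges on all of $\mathcal C$ [Lelong, 2008].

Given a procedure, let $(x_n)$ be its trajectory when every answer equals $-1$. This trajectory depends only on the random seed. We say that the procedure *restarts* if, almost surely,

$$\limsup x_n=+\infty\qquad\text{and}\qquad\liminf|x_n|<\infty.$$

In words, it keeps coming back from arbitrarily far away, although no answer ever tells it to.

**Theorem 5.** *Every procedure that converges in probability to $\theta^*$ on all of $\mathcal C$ restarts. More precisely:*

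*(i) If $\mathbb P(\sup x_n<\infty)>0$, it fails on a noiseless problem of $\mathcal C$.*

*(ii) For every $\theta^*$ and $\varepsilon>0$, there is a problem of $\mathcal C$ with $u(\theta)=\theta-\theta^*$ on all of $\mathbb R$ such that*

$$\mathbb P(|\theta_n|\to\infty)\ge\mathbb P(|x_n|\to\infty)-\varepsilon.$$

The proof of (ii) hides the mean in rare events, in the manner of [Bahadur and Savage, 1956].

*Proof.* (i) Choose $L$ with $\mathbb P(\sup x_n\le L)>0$. Take $U=u$ in $\mathcal C$ with $u=-1$ on $(-\infty,L]$ and $\theta^*=L+2$. With positive probability, $\theta_n=x_n\le L$ for all $n$.

(ii) On the event $\{|x_n|\to\infty\}$, the number $N_k$ of indices $n$ with $k\le|x_n|<k+1$ is finite for every $k\ge0$. So there are positive integers $n_k$ such that the event

$$E=\{N_k\le n_k\text{ for all }k\}$$

has probability at least $\mathbb P(|x_n|\to\infty)-\varepsilon/2$. Choose a smooth function $p:\mathbb R\to(0,1]$ with $p(\theta)\le\varepsilon2^{-k-2}/n_k$ when $k\le|\theta|<k+1$. On $E$, we have $|x_n|\to\infty$ and $\sum_np(x_n)\le\varepsilon/2$.

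Let $\psi$ be a smooth probability density supported in $(0,1)$, and put

$$U(\theta,z)=-1+\frac{\theta-\theta^*+1}{p(\theta)}\,\psi\Big(\frac z{p(\theta)}\Big).$$

Then $u(\theta)=\theta-\theta^*$, and $U(\theta,z)=-1$ for $z\ge p(\theta)$. Given a seed in $E$, with probability at least $1-\varepsilon/2$ we have $Z_{n+1}\ge p(x_n)$ for all $n$. In that case $\theta_n=x_n$ for all $n$, by induction.

A procedure that converges on all of $\mathcal C$ must therefore have $\mathbb P(\sup x_n<\infty)=\mathbb P(|x_n|\to\infty)=0$. This means that it restarts. □

**Remark 2.** Consider any recursion $\theta_{n+1}=\theta_n-a_nU(\theta_n,Z_{n+1})$, where $a_n\ge0$ may depend on the past and on the current answer. Its trajectory $(x_n)$ is nondecreasing, so it fails somewhere on $\mathcal C$. This covers clipping, taming, normalisation, rejection and all adaptive nonnegative steps. Adding projections on increasing intervals changes nothing.

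**Remark 3.** Recursion (47) of [Lelong, 2005] is of this form. It stays in place when the step leaves the current compact set, and then enlarges the set. Take $\mathcal K_q=[-q-1,q+1]$, $\theta_0=\theta^*=0$ and $\gamma_n=1/(n+1)$. If $(x_n)$ were bounded, the rejections would stop, and $\sum\gamma_n=\infty$ would give a contradiction. So $x_n\to\infty$.

By (ii), this recursion diverges with probability arbitrarily close to $1$ on a problem with $u(\theta)=\theta$. That problem satisfies all the hypotheses of theorems 5 and 6 of [Lelong, 2005], which therefore do not hold as stated. The results of [Chen and Zhu, 1986], [Lelong, 2008] and [Lelong, 2013] concern the algorithm with restarts and are not affected.

## 5 Conclusion

Whether a Robbins Monro algorithm can do without both growth conditions and restarts depends on the individual samples. For general samples it cannot, even when the mean is monotone and everything is smooth. For monotone samples, shortening the long steps is enough, provided that they are not shortened too much. The limit theorems and the number of samples needed then depend on the size of the samples only near the root.

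Two questions remain open. The bounds of theorem 4 do not match when $d$ is much smaller than $\log(R/\delta)$. Also, the procedure of section 3.2.2 uses exact barycentres, and I have counted only its samples, not its arithmetic cost.

## A A local bound for monotone maps

The following bound is classical.

**Proposition 2.** *Let $F$ be monotone on $\mathbb R^d$. Let $p_1,\dots,p_{2d}$ be the points $\theta^*\pm2\delta\sqrt d\,e$, where $e$ runs through the coordinate vectors. Then $\|F\|\le3\sqrt d\,\max_i\|F(p_i)\|$ on $B(\theta^*,\delta)$.*

*Proof.* Let $y\in B(\theta^*,\delta)$. Some $p=p_i$ satisfies $\langle F(y),p-\theta^*\rangle\ge2\delta\|F(y)\|$. Hence

$$\delta\|F(y)\|\le\langle F(y),p-y\rangle\le\langle F(p),p-y\rangle\le3\delta\sqrt d\,\|F(p)\|.\qquad\square$$

## B An inequality for log-concave variables

**Proposition 3.** *Let $\varphi$ and $c_0$ be as in section 3.2.2. If $S$ is a centred real variable with a log-concave law, then $\mathbb E\,e^{c_0\varphi(S)}\le1$.*

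*Proof.* We may assume that the standard deviation $s$ of $S$ is positive. We use two facts from [Lovász and Vempala, 2007] (lemmas 5.4 and 5.5): $\mathbb P(S\le0)\ge1/e$, and the density of $S$ is at most $1/s$. We also use $e^t\le1+t+t^2$ for $t\le1$.

Suppose $s\le30$. Then $\mathbb P(|S|\ge s/4)\ge1/2$, and $h(t)\ge t^2/5$ on $[0,15/2]$. So $\mathbb E\varphi(S)=-\mathbb Eh(S)\le-s^2/160$. Since $|\varphi(t)|\le4|t|$,

$$\mathbb E\,e^{c_0\varphi(S)}\le1-c_0s^2/160+16c_0^2s^2\le1.$$

Suppose $s>30$. Then $\mathbb P(S\le-1)\ge1/e-1/30>1/3$. We have $\varphi\le-3$ on $(-\infty,-1]$ and $\varphi\le1$ everywhere, so

$$\mathbb E\,e^{c_0\varphi(S)}\le\tfrac13e^{-3c_0}+\tfrac23e^{c_0}\le1-\tfrac13c_0+\tfrac{11}3c_0^2\le1.\qquad\square$$
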